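\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\DeclareMathOperator{\co}{co}
\numberwithin{equation}{section}

\title[On sensitivity relations]{On Sensitivity Relations for Lipschitz Value Functions in Infinite Horizon Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an infinite-horizon control problem whose data are differentiable in the state and whose value function is locally Lipschitz continuous. A theorem of Khlopin asserts that optimality is equivalent to the normal Pontryagin Maximum Principle together with two sensitivity relations for the limiting superdifferential. We show that, as printed, both implications are false, and we give a short self-contained proof of corrected ones.

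Necessity holds under the original hypotheses once the convex hull is taken in the second relation. It follows from one telescoping sum and a finite-dimensional sandwich lemma, and no finite-horizon maximum principle is used. Sufficiency holds if the value function also obeys the chain rule along the motion. The printed equivalence is recovered when the limiting and Fr\'echet superdifferentials coincide along the motion, for instance for semiconcave value functions.
\end{abstract}

\maketitle

\section{Introduction}

On an infinite horizon, the Pontryagin Maximum Principle (PMP) need not hold in normal form, and it comes with no boundary condition for the co-state arc \cite{halkin}. A Lipschitz continuous value function helps with both defects, because sensitivity relations tie the co-state arc to its generalized gradients. For a finite horizon, such relations were proved with the Clarke gradient in \cite{cv,vinter} and with Fr\'echet sub- and superdifferentials in \cite{cf91,zhou}. For an infinite horizon, see \cite{sagara,ye} and, closest to the statement proved here, Cannarsa and Frankowska \cite{cf18}.

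The main result of Khlopin \cite[Theorems 3.1 and 3.2]{kh} concerns an arbitrary locally Lipschitz continuous function $\V$ that satisfies the Dynamic Programming Principle (DPP). It asserts that a control is optimal in view of $\V$ if and only if some co-state arc $\psi$ satisfies the normal PMP and
\[
-\psi(0)\in\partial_x^+\V(0,x^*(0)),\qquad (H,-\psi(t))\in\partial^+\V(t,x^*(t))\ \text{ a.e.},
\]
where $\partial^+$ is the limiting superdifferential. The proof there rests on quoted finite-horizon theorems.

In this literal form the result cannot be proved: Example~\ref{ex1} refutes necessity and Example~\ref{ex2} refutes sufficiency. We prove necessity under the hypotheses of \cite{kh} with a single change, namely that $\partial^+\V$ in the second inclusion is replaced by its convex hull (Theorem~\ref{nec}). No change is needed if $\V(T,\cdot)$ has a Fr\'echet supergradient at $x^*(T)$ for arbitrarily large $T$. Sufficiency is elementary once one assumes either a chain rule for $\V$ or the second inclusion in the Fr\'echet sense (Theorem~\ref{suf}).

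The convexified relation is of a known type, and our contribution is its proof. The proofs known to us for a general Lipschitz value function start from a finite-horizon maximum principle and pass to a limit of co-state arcs. In the method of Clarke and Vinter \cite{cv,vinter}, which also covers data that are nonsmooth in the state, the nonsmooth maximum principle is applied to an auxiliary problem. There a motion may violate the dynamics at a price set by the gradients of the value function.

We borrow this idea of a price, but we freeze the optimal control and allow only finitely many jumps. The auxiliary problem then shrinks to one inequality in a Euclidean space, \eqref{tele} below. It produces the co-state arc, and the maximum condition follows afterwards from the sensitivity relation. Thus we need no maximum principle, needle variations, Ekeland principle, or measurable selections. Two further ingredients are standard. Following the value function along the flow of the frozen control goes back at least to \cite{bj,zhou}. The finite intersection property of compact sets is used as in proofs of the PMP such as \cite{do}.

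Section~\ref{defs} fixes the setting, and Section~\ref{main} contains the optimality conditions. Section~\ref{lip} is independent of it and shortens the proof of the tests for Lipschitz continuity in \cite[Theorems 6.1 and 6.2]{kh}. The counterexamples come last.

\section{Problem Statement and Definitions}\label{defs}

{\bf The control problem.}
We work with the problem of \cite{kh}:
\begin{gather}
\text{Minimize }\int_0^{+\infty}f_0(t,x,u)\,dt\label{cost}\\
\text{subject to }\dot x=f(t,x,u),\quad u\in P,\quad x\in\R^m,\quad x(0)=b_*.\nonumber
\end{gather}
Here $P$ is a complete separable metric space, and $\U$ is the set of measurable, locally bounded controls $u:\Rp\to P$. The maps $f$ and $f_0$ are continuous and locally Lipschitz continuous in $x$, and $f$ has sublinear growth.

These conditions are read in the usual Carath\'eodory sense. That is, for each $u\in\U$ and for $(t,x)$ in a compact set, the values of $f,f_0$ at $(t,x,u(t))$ and their Lipschitz constants in $x$ are bounded by an integrable function of $t$. This gives what \cite{kh} takes for granted: there is a unique motion $x_{b,t,u}$ with $x_{b,t,u}(t)=b$, and the cost
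\[
J(t,b;u,T):=\int_t^Tf_0\big(s,x_{b,t,u}(s),u(s)\big)\,ds
\]
is finite. We fix $u^*\in\U$ and put $x^*:=x_{b_*,0,u^*}$.

{\bf Dynamic programming and optimality.}

\begin{definition}
A function $\V:\Rp\times\R^m\to\R$ \emph{satisfies DPP} if
\[
\V(t,b)=\inf_{u\in\U}\big[J(t,b;u,T)+\V(T,x_{b,t,u}(T))\big]\qquad\forall b\in\R^m,\ 0\le t\le T.
\]
The control $u^*$ is \emph{optimal in view of} such a function $\V$ if
\[
J(0,b_*;u^*,T)+\V(T,x^*(T))=\V(0,b_*)\qquad\forall T\ge0.
\]
\end{definition}

\section{Necessary and Sufficient Conditions of Optimality}\label{main}

Let $g$ be Lipschitz continuous near $p\in\R^N$. Its Fr\'echet superdifferential $\hat\partial^+g(p)$ is the compact convex set of row vectors $\zeta$ with
\[
g(p')\le g(p)+\zeta(p'-p)+o(|p'-p|).
\]
Its limiting superdifferential $\partial^+g(p)$ is the compact set of all limits of $\zeta_k\in\hat\partial^+g(p_k)$ with $p_k\to p$. The convex hull $\co\partial^+g(p)$ is the Clarke gradient \cite{clarke}.

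Write $\sigma_K(\xi):=\max_{\zeta\in K}\zeta\xi$ for the support function of a nonempty compact set $K$. We recall the standard estimate
\begin{equation}\label{mean}
g(p')-g(p'')\le\sigma_{\co\partial^+g(p)}(p'-p'')+o(|p'-p''|)\quad\text{as }p',p''\to p.
\end{equation}
Indeed, $\nabla g$ exists almost everywhere by Rademacher's theorem, and it is a Fr\'echet supergradient. Hence, on a small ball around $p$, it stays within any prescribed distance of $\partial^+g(p)$. Integration along the segment gives \eqref{mean} for almost all pairs $p',p''$, and continuity gives it for all pairs.

The next lemma is a special case of the sum rule for limiting subdifferentials \cite{mord}; compare also the sandwich theorems of \cite{ll}. We prove it directly.

\begin{lemma}\label{sandwich}
Let $G$ be Lipschitz continuous near $0\in\R^N$ with $G(0)=0$, and let $K$ be nonempty, compact, and convex. If $G(\xi)\le\sigma_K(\xi)+o(|\xi|)$, then $K\cap\partial^+G(0)\ne\varnothing$.
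\end{lemma}

\begin{proof}
Given $\varepsilon>0$, take a small $r\in(0,\varepsilon)$ such that $G\le\sigma_K+\varepsilon r$ on the sphere $|\xi|=r$. The function $\sigma:=\sigma_K+2\varepsilon|\cdot|$ is the support function of the closed $2\varepsilon$-neighborhood $K'$ of $K$. Let $\varphi$ be a mollification of $\sigma$ with $|\varphi-\sigma|<\varepsilon r/2$. It inherits the inequality $\varphi(\xi+\eta)-\varphi(\xi)\le\sigma(\eta)$, so $\nabla\varphi\in K'$ everywhere.

The function $G-\varphi$ is greater than $-\varepsilon r/2$ at $0$ and less than $-\varepsilon r/2$ on the sphere. So it has a local maximum at some $\xi$ with $|\xi|<r$, and $\nabla\varphi(\xi)\in K'\cap\hat\partial^+G(\xi)$. Let $\varepsilon\to0$ and take a limit point of these gradients.
\end{proof}

{\bf The maximum principle and the sensitivity relations.}
In the rest of this section, as in \cite[Section 3]{kh}, $f$ and $f_0$ are differentiable in $x$. The derivatives need not be continuous. A star, as in $f^*(t)$ or $f_{0,x}^*(t)$, denotes evaluation at $(t,x^*(t),u^*(t))$. Put
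\begin{gather*}
H(x,u,\psi,t):=\psi f(t,x,u)-f_0(t,x,u),\\
q_\psi(t):=\big(H(x^*(t),u^*(t),\psi(t),t),\,-\psi(t)\big).
\end{gather*}
The normal PMP and the sensitivity relations of \cite{kh} are
\begin{align}
-\dot\psi(t)&=\psi(t)f_x^*(t)-f_{0,x}^*(t)&&\text{a.e.},\label{adj}\\
H(x^*(t),u^*(t),\psi(t),t)&=\sup_{v\in P}H(x^*(t),v,\psi(t),t)&&\text{a.e.},\label{max}\\
-\psi(0)&\in\partial_x^+\V(0,b_*),\label{s1}\\
q_\psi(t)&\in\partial^+\V(t,x^*(t))&&\text{a.e.}\label{s2}
\end{align}
We also need a weaker and a stronger form of \eqref{s2}:
\begin{align}
q_\psi(t)&\in\co\partial^+\V(t,x^*(t))\quad\text{a.e.},\label{s2c}\\
q_\psi(t)&\in\hat\partial^+\V(t,x^*(t))\quad\text{a.e.}\label{s2f}
\end{align}

{\bf Necessary conditions.}

\begin{theorem}\label{nec}
Let $\V:\Rp\times\R^m\to\R$ be locally Lipschitz continuous and satisfy DPP, and let $u^*$ be optimal in view of $\V$.
\begin{enumerate}
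\item[(a)] There is a locally absolutely continuous arc $\psi:\Rp\to\R^m$ that satisfies \eqref{adj}--\eqref{s1} and \eqref{s2c}.
\item[(b)] If, in addition, $\hat\partial_x^+\V(T,x^*(T))\neq\varnothing$ for arbitrarily large $T$, then $\psi$ can be chosen to satisfy \eqref{s2f}, and hence \eqref{s2}, as well.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
Freeze the control and move the initial point: put
\begin{gather*}
X(t,y):=x_{b_*+y,0,u^*}(t),\qquad C(t,y):=J(0,b_*+y;u^*,t),\\
W(t,y):=\V(t,X(t,y))+C(t,y)-\V(0,b_*).
\end{gather*}
DPP and optimality give, respectively,
\begin{equation}\label{mono}
W(t,y)\text{ is nondecreasing in }t,\qquad W(t,0)=0\quad\forall t\ge0.
\end{equation}

\emph{Step 1: linearization.}
Let $\dot A=f_x^*A$, $A(0)=\mathrm{Id}$, and $c(t):=\int_0^tf_{0,x}^*A\,ds$. Uniformly on bounded time intervals,
\[
X(t,y)=x^*(t)+A(t)y+o(|y|),\qquad C(t,y)=C(t,0)+c(t)y+o(|y|).
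\]
This is the usual differentiability in the initial point. Gronwall's lemma gives $X-x^*=O(|y|)$. By dominated convergence, the first-order remainders of $f$ and $f_0$ along $x^*$ then have $L^1$-norm $o(|y|)$, and Gronwall's lemma applies again.

Let $E$ be the set of $t>0$ at which $x^*$ and $C(\cdot,0)$ have derivatives $f^*(t)$ and $f_0^*(t)$. It has full measure. Since $A$ and $c$ are continuous, for $t\in E$ and $\xi=(a,y)\to0$ we have
\begin{equation}\label{lin}
\begin{split}
\big(t+a,X(t+a,y)\big)&=(t,x^*(t))+D_t\xi+o(|\xi|),\\
C(t+a,y)&=C(t,0)+\ell_t\xi+o(|\xi|),
\end{split}
\end{equation}
where $D_t(a,y):=(a,\,af^*(t)+A(t)y)$ and $\ell_t:=(f_0^*(t),c(t))$. Define the compact convex set
\[
K_t:=\{qD_t+\ell_t\,:\,q\in\co\partial^+\V(t,x^*(t))\}.
\]
By \eqref{mean} and \eqref{lin},
\begin{equation}\label{jump}
W\big((t,0)+\xi\big)-W\big((t,0)+\xi'\big)\le\sigma_{K_t}(\xi-\xi')+o(|\xi|+|\xi'|).
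\end{equation}

For a row vector $\zeta$, the arc $\psi:=(c-\zeta)A^{-1}$ solves \eqref{adj} with $-\psi(0)=\zeta$. For $q=(q_0,q_1)$ we have $qD_t+\ell_t=(q_0+q_1f^*+f_0^*,\ q_1A+c)$. Therefore
\begin{equation}\label{dict}
qD_t+\ell_t=(0,\zeta)\iff q=q_\psi(t).
\end{equation}
So \eqref{adj}, \eqref{s1}, and \eqref{s2c} hold as soon as $\zeta$ belongs to all the compact sets
\[
Z_t:=\{\zeta\in\partial_x^+\V(0,b_*)\,:\,(0,\zeta)\in K_t\},\qquad t\in E.
\]
By compactness, it suffices to show that any finitely many of them have a common point.

\emph{Step 2: finitely many jumps.}
Take $t_1<\dots<t_n$ in $E$ and put $t_0:=0$. For a vector $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_i=(a_i,h_i)\in\R\times\R^m$, put
\[
y_i:=h_i+\dots+h_n,\qquad y_{n+1}:=0,\qquad G(\xi):=W(0,y_1).
\]
If $\xi$ is small, then $t_{i-1}\le t_i+a_i$ for all $i$. Hence \eqref{mono} and \eqref{jump} give
\begin{equation}\label{tele}
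\begin{split}
G(\xi)&=\sum_{i=1}^n\big[W(t_{i-1},y_i)-W(t_i,y_{i+1})\big]\\
&\le\sum_{i=1}^n\big[W(t_i+a_i,y_i)-W(t_i,y_{i+1})\big]
\le\sum_{i=1}^n\sigma_{K_{t_i}}(\xi_i)+o(|\xi|).
\end{split}
\end{equation}
The last sum is the support function of $K_{t_1}\times\dots\times K_{t_n}$. By Lemma~\ref{sandwich}, this product meets $\partial^+G(0)$.

Now $G(\xi)=\V(0,b_*+y_1)-\V(0,b_*)$ is constant along the kernel of the linear map $\xi\mapsto y_1=h_1+\dots+h_n$. Every Fr\'echet supergradient of $G$ vanishes on this kernel, so it has the form $((0,\zeta),\dots,(0,\zeta))$. Varying $h_1$ alone shows that $\zeta\in\hat\partial_x^+\V(0,b_*+y_1)$. In the limit, every element of $\partial^+G(0)$ has the same form with $\zeta\in\partial_x^+\V(0,b_*)$. Thus $Z_{t_1}\cap\dots\cap Z_{t_n}\ne\varnothing$.

\emph{Step 3: the maximum condition.}
Let $t>0$, $b\in\R^m$, and $v\in P$. DPP with the constant control $v$ gives
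\[
\V(t,b)\le J(t,b;v,t+a)+\V(t+a,x_{b,t,v}(t+a)).
\]
Letting $a\downarrow0$, we obtain
\[
q_0+q_1f(t,b,v)+f_0(t,b,v)\ge0\qquad\forall(q_0,q_1)\in\hat\partial^+\V(t,b).
\]
This inequality survives limits and convex combinations, so it holds on $\co\partial^+\V(t,b)$. For $b=x^*(t)$ and $(q_0,q_1)=q_\psi(t)$, $t\in E$, it is \eqref{max}.
\end{proof}

Part (b) is the classical backward propagation of supergradients \cite{cf91,zhou}.

\begin{proof}[Proof of \textup{(b)}]
By \eqref{mono}, the compact sets $F_T:=\hat\partial_y^+W(T,0)$ decrease as $T$ grows. If $p\in\hat\partial_x^+\V(T,x^*(T))$, then $pA(T)+c(T)\in F_T$. So the sets $F_T$, $T\geq0$, have a common point $\zeta$. Put $\psi:=(c-\zeta)A^{-1}$. Then \eqref{adj} holds, and $\zeta\in F_0$ gives \eqref{s1}.

For $t\in E$ and small $\xi=(a,y)$ we have $W(t+a,y)\le W(t+1,y)\le\zeta y+o(|y|)$. By \eqref{lin}, \eqref{dict}, and the Lipschitz continuity of $\V$,
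\begin{align*}
\V\big((t,x^*(t))+D_t\xi\big)-\V(t,x^*(t))&=W(t+a,y)-\ell_t\xi+o(|\xi|)\\
&\le q_\psi(t)D_t\xi+o(|\xi|).
\end{align*}
Since $D_t$ is invertible, this is \eqref{s2f}. Step 3 again gives \eqref{max}.
\end{proof}

{\bf Sufficient conditions.}
We say that $\V$ \emph{obeys the chain rule along} $x^*$ if, for almost all $t$,
\begin{equation}\label{chain}
\frac{d}{dt}\V(t,x^*(t))=q_0+q_1f^*(t)
\end{equation}
for all $(q_0,q_1)\in\partial^+\V(t,x^*(t))$. The identity then extends to the convex hull. Functions with this property along all absolutely continuous curves are known as path differentiable; see \cite{bp}.

\begin{theorem}\label{suf}
Let $\V:\Rp\times\R^m\to\R$ be locally Lipschitz continuous and satisfy DPP. Then $u^*$ is optimal in view of $\V$ in each of the following cases:
\begin{enumerate}
\item[(a)] some arc $\psi$ satisfies \eqref{s2c}, and $\V$ obeys the chain rule along $x^*$;
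\item[(b)] some arc $\psi$ satisfies \eqref{s2f}.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $t\mapsto\V(t,x^*(t))$ is locally absolutely continuous. In both cases, \eqref{chain} holds almost everywhere with $(q_0,q_1)=q_\psi(t)$. In case (a) this is assumed. In case (b), apply the supergradient inequality along $x^*$ on both sides of a point $t\in E$ at which the derivative exists. By the definition of $H$, the right-hand side of \eqref{chain} equals $-f_0^*(t)$. Integration over $[0,T]$ finishes the proof.
\end{proof}

\begin{corollary}\label{iff}
Let $\V$ be locally Lipschitz continuous and satisfy DPP.
\begin{enumerate}
\item[(a)] Suppose that $\V$ obeys the chain rule along $x^*$. Then $u^*$ is optimal in view of $\V$ if and only if some arc satisfies \eqref{adj}--\eqref{s1} and \eqref{s2c}.
\item[(b)] Suppose that $\partial^+\V(t,x^*(t))=\hat\partial^+\V(t,x^*(t))$ for almost all $t$, as happens when $\V$ is $C^1$ or locally semiconcave. Then $u^*$ is optimal in view of $\V$ if and only if some arc satisfies \eqref{adj}--\eqref{s2}.
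\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{nec}(a) and~\ref{suf}. In case (b), the relations \eqref{s2}, \eqref{s2c}, and \eqref{s2f} coincide, because the Fr\'echet superdifferential is convex.
\end{proof}

\section{On Lipschitz Continuity of Value Functions}\label{lip}

The Lipschitz hypothesis above can be checked by the following test, which contains \cite[Theorem 6.1]{kh}. The idea of applying DPP along a fast transfer is taken from there. The proof becomes short because only the factor $S$ has to be estimated.

Split the state as $x=(w,z)\in\R^r\times\R^{m-r}$. Let $\Omega\subset\R^r$, let $P'\subset P$ be compact, and let $I,O,Z$ be nonempty open subsets of $\Rp$, $\operatorname{int}\Omega$, and $\R^{m-r}$, respectively. Denote by $Q(t,b,z)$ the infimum of $\tau\ge0$ such that $x_{b,t,u}(t+\tau)\in\Omega\times\{z\}$ for some $P'$-valued $u\in\U$.

\begin{theorem}\label{test}
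Let $\V:\Rp\times\R^m\to\R$ satisfy DPP, and let $\V(t,(w,z))=R(t,w)S(z)$ on $I\times\Omega\times Z$, where $R$ is positive and locally Lipschitz continuous. Suppose that for every $(t_*,w_*,z_*)\in I\times O\times Z$ there is $L>0$ such that
\[
Q(t_*,(w_*,z'),z)\le L|z-z'|\qquad\text{for all }z,z'\text{ near }z_*.
\]
Then $\V$ is locally Lipschitz continuous on $I\times O\times Z$.
\end{theorem}

\begin{proof}
Fix $(t_*,w_*,z_*)$. It suffices to show that $S$ is Lipschitz continuous on a small ball $B$ around $z_*$. Let $M$ bound $|f|$ and $|f_0|$ for $u\in P'$ and $(t,x)$ in a compact neighborhood of $(t_*,w_*,z_*)$.

For distinct $z,z'\in B$, some $P'$-valued control, started at time $t_*$, moves $(w_*,z')$ to a point $(\bar w,z)$ with $\bar w\in\Omega$ in time $\tau\le2L|z-z'|$. If $B$ is small, this motion stays in the chosen neighborhood, $t_*+\tau\in I$, and $|\bar w-w_*|\le M\tau$. DPP gives
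\[
R(t_*,w_*)S(z')\le M\tau+R(t_*+\tau,\bar w)S(z).
\]
Since $R$ is positive and locally Lipschitz continuous, there is a constant $\kappa$ such that
\begin{equation}\label{S}
S(z')-S(z)\le\kappa\,(1+|S(z)|)\,|z-z'|\qquad\forall z,z'\in B.
\end{equation}
Shrink $B$ so that $\kappa\operatorname{diam}B\le1/2$. The choice $z=z_*$ bounds $S$ from above on $B$. The choice $z'=z_*$ gives $S(z)+|S(z)|/2\ge S(z_*)-1/2$, which bounds $S$ from below. So $S$ is bounded on $B$, and \eqref{S} shows that it is Lipschitz continuous there.
\end{proof}

Theorem~\ref{test} also contains \cite[Theorem 6.2]{kh} as stated there. The hypothesis of that theorem makes every motion from $(w_*,z')$ reach $\Omega\times\{z\}$ within time $L|z-z'|$, so any singleton can serve as $P'$.

\section{Examples}

In both examples $m=1$, $b_*=0$, and $f_0\equiv0$. The first one uses a bilinear system of the kind considered in \cite{cv}.

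\begin{example}[Relations \eqref{adj}--\eqref{s2} are not necessary]\label{ex1}
Take
\[
\dot x=ux,\qquad P=[-1,0],\qquad\V(t,x)=e^t|x|,\qquad u^*\equiv0.
\]
The function $\V$ is nondecreasing along every motion and constant along the motions with $u\equiv-1$. Hence it satisfies DPP. Since $x^*\equiv0$, the control $u^*$ is optimal in view of $\V$.

Every solution of \eqref{adj} is constant. On the other hand, $\hat\partial^+\V$ is empty on the line $x=0$, and $\V$ is smooth off this line. Therefore
\[
\partial^+\V(t,0)=\{(0,e^t),(0,-e^t)\},
\]
and \eqref{s2} would force $|\psi(t)|=e^t$ almost everywhere. Thus \cite[Theorem 3.1]{kh} fails as printed. In agreement with Theorem~\ref{nec}(a), the arcs $\psi\equiv\pm1$ satisfy \eqref{adj}--\eqref{s1} and \eqref{s2c}.
\end{example}

\begin{example}[Relations \eqref{adj}--\eqref{s2} are not sufficient]\label{ex2}
Let $\Gamma\subset[0,1]$ be a closed nowhere dense set of positive measure. Take
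\[
\dot x=u,\qquad P=[0,1],\qquad\V(t,x)=\operatorname{meas}\big(\Gamma\cap(-\infty,x]\big),\qquad u^*\equiv1.
\]
The function $\V$ is Lipschitz continuous, nondecreasing along every motion, and constant along the motions with $u\equiv0$. Hence it satisfies DPP.

It is locally constant on a dense open set, so $0\in\partial^+\V$ and $0\in\partial_x^+\V$ everywhere. Therefore $\psi\equiv0$ satisfies \eqref{adj}--\eqref{s2}. Yet $\V(1,x^*(1))=\operatorname{meas}\Gamma>0=\V(0,0)$, so $u^*$ is not optimal in view of $\V$. Thus \cite[Theorem 3.2]{kh} fails as printed, and the chain rule cannot be dropped from Theorem~\ref{suf}(a).
\end{example}

\begin{remark}
Both failures persist if $\V$ is required to be the actual optimal value of \eqref{cost}. Choose a smooth $\phi$ with $\sup_x|\phi(t,x)-\V(t,x)|\to0$ as $t\to\infty$. In Example~\ref{ex1}, take $\phi=(e^{2t}x^2+e^{-2t})^{1/2}$. In Example~\ref{ex2}, mollify $\V$ in $x$ at scale $e^{-t}$.

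Replace $f_0\equiv0$ by $f_0:=\phi_t+\phi_xf$. Then $J(t,b;u,T)=\phi(T,x_{b,t,u}(T))-\phi(t,b)$. The improper integral exists in $(-\infty,+\infty]$ for every control, and its minimum is $\V-\phi$, which satisfies DPP for the new problem. The substitution $\psi\mapsto\psi+\phi_x(t,x^*(t))$ is a bijection between the solutions of \eqref{adj}--\eqref{s2} for the old problem and those for the new one. So in the first example $u^*$ minimizes \eqref{cost} and has no such arc, while in the second $u^*$ has such an arc and does not minimize \eqref{cost}.
\end{remark}

\end{document}
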